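\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\wto}{\rightharpoonup}

\title{Newton Differentiability of the Unregularized Model for Granular Material Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the stationary sandpile variational inequality, and prove that its control-to-state map is Newton differentiable with values in $H_0^1(\Omega)$. The slope constraint is not penalized and the gradient is not approximated. The result holds for bounded sources in the plane and for Lipschitz sources in every dimension $d\ge3$, with no assumption on the sign of the source, on the active set, or on strict complementarity. The Newton derivative is given by a linear elliptic problem weighted by the Lagrange multiplier. The proof combines an interpolation theorem for Sobolev functions that are monotone in one direction with a compensated compactness argument for the multipliers. As an application, we obtain a superlinearly convergent Newton method in function space.
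\end{abstract}

\maketitle

\section{Introduction}

A cohesionless material poured on a surface cannot sustain slopes steeper than its angle of repose. In the variational model of Prigozhin \cite{Pr}, in the stationary form considered by Arndt and Rautenberg \cite{AR}, the surface of the pile solves the problem: Find $u\in K$ such that
\begin{equation}\label{eq:VI}
\langle-\epsilon\Delta u-f,v-u\rangle\ge0\quad\text{for all }v\in K:=\{v\in H_0^1(\Omega):|\nabla v|\le\varphi\text{ a.e.}\}.
\end{equation}
Here $f$ accounts for the source and the supporting structure, and $\varphi$ is the tangent of the angle of repose. The same inequality describes elastoplastic torsion. We assume that $\Omega\subset\R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary, and that the pile is homogeneous, so that $\varphi>0$ is constant. After scaling $u$ and $f$ we may take $\epsilon=\varphi=1$. We write $u=S(f)$.

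To steer the pile towards a target $u^d\in L^2(\Omega)$, one minimizes
\begin{equation}\label{eq:j}
j(f):=\tfrac12\|S(f)-u^d\|_{L^2}^2+\alpha\|f\|_{L^2}^2,\qquad\alpha>0,
\end{equation}
and algorithms for this task need a generalized derivative of $S$. In \cite{AR}, Newton differentiability is obtained after two changes to the model: the constraint is replaced by a penalty, and the gradient in the penalty is replaced by a bounded operator. Penalized problems with the true gradient are treated in \cite{HRa,HR}. The recent method of Bartels and Kaltenbach \cite{BK} avoids penalization, but its superlinear convergence is proved only after discretization, because of a norm gap.

In this paper we prove Newton differentiability for \eqref{eq:VI} itself. Let
\[
W:=L^\infty(\Omega)\ \text{ if }d=2,\qquad W:=W^{1,\infty}(\Omega)\ \text{ if }d\ge3 .
\]
For $f\in W$, problem \eqref{eq:VI} has a unique Lagrange multiplier $\lambda\in L^\infty(\Omega)$. We define
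\[
X_f:=\{y\in H_0^1(\Omega):\nabla u\cdot\nabla y=0\text{ a.e. in }\{\lambda>0\}\},
\]
and, for $h\in H^{-1}(\Omega)$, we let $G(f)h$ be the solution $z\in X_f$ to
\begin{equation}\label{eq:G}
\int_\Omega(1+\lambda)\nabla z\cdot\nabla y\,dx=\langle h,y\rangle\quad\text{for all }y\in X_f.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that for every $f\in W$,
\[
\|S(f+h)-S(f)-G(f+h)h\|_{H_0^1}=o(\|h\|_{L^2})
\]
as $\|h\|_{L^2}\to0$ with $h$ bounded in $W$.

The closest results are those of Christof and Wachsmuth \cite{CW1,CW2} on Newton differentiability for obstacle problems. They rely on pointwise bounds on the state; in \cite{CW1} the key property is pointwise convexity of the solution map. Problem \eqref{eq:VI} reduces to an obstacle problem for constant $f$, but not in general; see the survey \cite{RS}. Directional differentiability, which is classical for obstacles \cite{Mi}, was studied for gradient bounds by Hinterm\"uller and Surowiec \cite{HS} through second-order epi-derivatives. We need it as an intermediate step and prove it independently. It does not yield Newton differentiability, because $G$ is evaluated at the perturbed source. To our knowledge, no explicit Newton derivative of $S$ was previously known.

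There are two obstacles. First, the sign of a derivative $\nabla u\cdot\nabla y$ cannot be corrected by truncating $y$, so the lattice arguments used for pointwise bounds are unavailable. Second, both the weight and the subspace in \eqref{eq:G} vary with $f$, and weak convergence of the multipliers is too little to control them.

The paper is organized as follows. In section \ref{sec:pre} we prove an abstract interpolation result, Theorem \ref{thm:int}, which replaces truncation. In section \ref{sec:app} we study the regularity of the state and the multiplier, prove their strong stability in Theorem \ref{thm:stab}, and combine these results to obtain Theorem \ref{thm:main}. Section \ref{sec:alg} contains a semismooth Newton method, and we close with the questions that remain open.

\section{Preliminaries and theoretical results}\label{sec:pre}

We write $X=H_0^1(\Omega)$ with $\|v\|_X=\|\nabla v\|_2$, where $\|\cdot\|_q$ is the $L^q$ norm. Elements of $X$ are extended by zero. We set $t^\pm=\max(\pm t,0)$. The map $S:X'\to X$ is nonexpansive, and $\|G(f)\|_{\mathcal L(X',X)}\le1$.

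A map $F$ between Banach spaces is \emph{Newton differentiable}, with Newton derivative $G_F$, if $\|F(x+h)-F(x)-G_F(x+h)h\|=o(\|h\|)$ at every $x$; see \cite{IK}. We stress that $G_F$ may not depend on the base point $x$.

We also use the following standard fact. Let $\beta$ be a Lipschitz vector field on $\R^d$, whose flow is then bi-Lipschitz, and let $\theta\in L^\infty(\Omega)$ and $g\in L^1(\Omega)$. Then $\dv(\theta\beta)=g$ in $\mathcal D'(\Omega)$ if and only if, along the trajectory through almost every point and as long as it stays in $\Omega$, the function $\theta$ has a locally absolutely continuous representative with
\begin{equation}\label{eq:traj}
\dot\theta+\theta\dv\beta=g .
\end{equation}

We begin with some classical properties of isotonic regression.

\begin{lemma}\label{lem:iso}
Let $J$ be a bounded interval and $P$ the projection in $L^2(J)$ onto the nondecreasing functions. Then $P$ is nonexpansive and commutes with the addition of constants. If $v\in H^1(J)$, then $Pv\in H^1(J)$, and at almost every point either $(Pv)'=0$, or $Pv=v$ and $(Pv)'=v'>0$. At the left (right) endpoint of $J$, the value of $Pv$ is at most (at least) the mean of $v$ over the left (right) half of $J$.
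\end{lemma}

\begin{proof}
The first assertion is clear. It is well known \cite{BBBB} that $Pv=\hat V'$, where $\hat V$ is the convex envelope of a primitive $V$ of $v$. The function $\hat V$ is $C^1$, it agrees with $V$ at the endpoints, and it is affine on each component of $\{\hat V<V\}$. At points of $\{\hat V=V\}$ inside $J$ we have $\hat V'=v$. Thus the increment of $Pv$ over an interval is zero or equals the increment of $v$ over a subinterval. This gives $Pv\in H^1(J)$ and the alternative for $(Pv)'$. The endpoint inequalities follow from convexity and $\hat V\le V$.
\end{proof}

The next theorem produces a function that increases only where $v$ increases, decreases only where $z$ decreases, and is close to both in $H^1$ when they are close to each other. Let $R=I\times Q$, where $I$ is a bounded open interval and $Q\subset\R^{d-1}$ is an open cube. We use coordinates $(s,x')$, and $\nabla'$ is the gradient in $x'$.

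\begin{theorem}\label{thm:int}
For each integer $N\ge2$ there are maps $U_N:H^1(R)\to H^1(R)$ and $\Pi_N:H^1(R)^2\to H^1(R)$ with the following properties.
\begin{itemize}
\item[(i)] $\|U_Nv\|_{H^1}\le C_N\|v\|_{H^1}$, and almost everywhere
\[
0\le\partial_sU_Nv\le(\partial_sv)^+,\qquad\partial_s\Pi_N(v,z)=\partial_sU_Nv-\partial_sU_N(-z).
\]
\item[(ii)] $\|\Pi_N(v,v)\|_{H^1}+N\|\Pi_N(v,v)-v\|_2\le C\|v\|_{H^1}$, with $C$ independent of $N$.
\item[(iii)] If $v_n\to w$ and $z_n\to w$ in $H^1(R)$, then
\[
\lim_{N\to\infty}\limsup_{n\to\infty}\|\Pi_N(v_n,z_n)-w\|_{H^1}=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Divide $I$ into consecutive equal intervals $I_0,\dots,I_{N-1}$. Let $a_k=a_k[v]\in H^1(Q)$ be the mean of $v$ over $I_k$ in the variable $s$. For $1\le k\le N-1$, let $J_k=I_{k-1}\cup I_k$, and let $P_k$ be the projection of Lemma \ref{lem:iso} on $J_k$, applied for each $x'$. On $J_k\times Q$ define
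\[
\theta_k:=\min\{(P_kv-a_{k-1})^+,(a_k-a_{k-1})^+\}.
\]
By Lemma \ref{lem:iso}, $\theta_k$ equals $0$ at the left end of $J_k$ and $(a_k-a_{k-1})^+$ at the right end. We extend it by these values and set
\[
U_Nv:=\sum_k\theta_k,\qquad\Pi_N(v,z):=a_0[v]+U_Nv-U_N(-z).
\]

\emph{Consider first the derivative in $s$.} Where $\partial_s\theta_k\ne0$, we have $a_{k-1}<v<a_k$ and $\partial_s\theta_k=\partial_sv>0$. On $I_k$ only $\theta_k$ and $\theta_{k+1}$ vary, and the intervals $(a_{k-1},a_k)$ and $(a_k,a_{k+1})$ are disjoint. Hence
\begin{equation}\label{eq:ds}
0\le\partial_sU_Nv\le(\partial_sv)^+,\qquad\int_R\partial_sU_Nv=\int_Q\sum_k(a_k-a_{k-1})^+ .
\end{equation}

\emph{Next, consider the function and its transversal derivatives.} For $\mathcal D\in\{\mathrm{id},\nabla'\}$ define the seminorm
\[
\omega_N^{\mathcal D}(v)^2:=\sum_k\|\mathcal D(v-a_{k-1})\|^2_{L^2(J_k\times Q)} .
\]
We have $\omega_N^{\mathrm{id}}(v)\le C\|\partial_sv\|_2/N$ and $\omega_N^{\nabla'}(v)\le C\|\nabla'v\|_2$. By density of smooth functions, $\omega_N^{\nabla'}(v)\to0$ as $N\to\infty$ for each $v$.

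Since $P_kv-a_{k-1}=P_k(v-a_{k-1})$ and $P_k$ is nonexpansive, difference quotients in $x'$ give
\[
\|\mathcal D(P_kv-a_{k-1})\|_{L^2(J_k\times Q)}\le\|\mathcal D(v-a_{k-1})\|_{L^2(J_k\times Q)} .
\]
By Jensen's inequality, $a_k-a_{k-1}$ obeys the same bound up to a constant, and therefore so does $\theta_k$. Let $\bar v$ and $\bar U_Nv$ be the step functions in $s$ that equal $a_k$ and $\sum_{i\le k}(a_i-a_{i-1})^+$ on $I_k$, respectively. On $I_k$ we have $U_Nv-\bar U_Nv=\theta_k-(a_k-a_{k-1})^++\theta_{k+1}$, where undefined terms are omitted. It follows that
\begin{equation}\label{eq:step}
\|\mathcal D(U_Nv-\bar U_Nv)\|_2+\|\mathcal D(v-\bar v)\|_2\le C\omega_N^{\mathcal D}(v).
\end{equation}
Moreover, $a_0[v]+\bar U_Nv-\bar U_N(-v)=\bar v$. Together with \eqref{eq:ds}, this proves (i) and (ii).

\emph{Finally, we prove (iii).} For fixed $N$, the map $\bar U_N:H^1(R)\to L^2(I;H^1(Q))$ is continuous, because $a\mapsto a^+$ is continuous on $H^1(Q)$. Thus \eqref{eq:step} implies
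\[
\limsup_n\|\mathcal D(\Pi_N(v_n,z_n)-w)\|_2\le C\omega_N^{\mathcal D}(w),
\]
which tends to zero as $N\to\infty$. By \eqref{eq:ds}, the nonnegative function $g_{N,n}:=(\partial_sv_n)^+-\partial_sU_Nv_n$ satisfies
\[
\lim_n\int_Rg_{N,n}=\int_R(\partial_sw)^+-\int_Q\sum_k(a_k[w]-a_{k-1}[w])^+ .
\]
The right-hand side tends to zero as $N\to\infty$. This is clear for smooth $w$, and both terms are Lipschitz in $w\in H^1(R)$ uniformly in $N$. Since $g_{N,n}^2\le|\partial_sv_n|^2$ and the latter functions are equi-integrable, $\lim_N\limsup_n\|g_{N,n}\|_2=0$. The same argument applies to $-z_n$, and (iii) follows.
\end{proof}

\section{Application to the sandpile control problem}\label{sec:app}

Let $W_M$ be the closed ball of radius $M$ in $W$. For $f\in W_M$ and $u=S(f)$ we write
\[
b=\nabla u,\qquad H=D^2u,\qquad\kappa=\Delta u,\qquad\xi=f+\Delta u,\qquad\sigma=1-|b|^2 .
\]
Indices and primes on these symbols refer to the corresponding source. In Lemmas \ref{lem:lap} to \ref{lem:ric}, the constants in the statements depend only on $\Omega$ and $M$.

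Let $\rho$ be the distance to $\R^d\setminus\Omega$. Elements of $K$ are $1$-Lipschitz on $\R^d$ and satisfy $|v|\le\rho$. By the exterior ball condition, $\rho$ is touched from above at every point of $\Omega$ by a smooth function with uniformly bounded Hessian, and $\Delta\rho\le k_0$ in $\mathcal D'(\Omega)$ for some $k_0\ge0$.

The first estimate is classical, and the proof is a variant of the one by Brezis and Stampacchia \cite{BS}.

\begin{lemma}\label{lem:lap}
We have $\|\Delta u\|_\infty\le\|f\|_\infty+2k_0$.
\end{lemma}

\begin{proof}
For $t>0$, let $v\in X$ minimize $\frac12\|v-u\|_2^2+\frac t2\|v\|_X^2+tk_0\|v\|_1$. Then
\[
v-t\Delta v+tk_0\theta=u,\qquad\theta\in\operatorname{sign}(v).
\]
Testing with $(\pm v-\rho)^+$ gives $|v|\le\rho$. For $a\in\R^d$, the function $(v(\cdot+a)-v-|a|)^+$ therefore belongs to $H_0^1(\Omega\cap(\Omega-a))$. Testing the difference of the translated and the original equation with it shows that it vanishes. Hence $v\in K$.

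Let $c=t(\|f\|_\infty+k_0)$ and $\psi=(u-v-c)^+$. Then $u-\psi=\min(u,v+c)\in K$, and $\Delta v\le-\|f\|_\infty$ where $\psi>0$. By \eqref{eq:VI},
\[
\|\psi\|_X^2=\int_\Omega\nabla(u-v)\cdot\nabla\psi\le\int_\Omega(f+\Delta v)\psi\le0 .
\]
By symmetry $|u-v|\le c$, so $|\Delta v|\le\|f\|_\infty+2k_0$. Now let $t\to0$.
\end{proof}

Consequently $S(W_M)$ is bounded in $W^{2,q}(\Omega)$ for all $q<\infty$, and is relatively compact in $C^1(\overline\Omega)$. The active set $E:=\{x\in\overline\Omega:\sigma(x)=0\}$ is compact. The next lemma is the only place where the dimension affects the choice of $W$. Its last step follows an idea from \cite{ALS,FS}.

\begin{lemma}\label{lem:lip}
There is $L>0$ such that $|b(x)-b(y)|\le L(|x-y|+\sigma(x))$ for all $x,y\in\overline\Omega$.
\end{lemma}

\begin{proof}
Let $\Delta^{-1}$ be the Dirichlet solution operator. Its kernel satisfies $|D_x^k\mathcal G(x,y)|\le C|x-y|^{2-d-k}$ for $k=1,2,3$; see \cite[Chapter 4]{GGS}. Choose $\Gamma\ge2$ such that any $x,y\in\overline\Omega$ are joined in $\overline\Omega$ by a path of length at most $\frac\Gamma2|x-y|$. Given $x\in\overline\Omega$, $r>0$ and $\|g\|_\infty\le C$, write
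\[
\Delta^{-1}g=v^0+v^1,\qquad v^0:=\Delta^{-1}(g\chi_{B_{\Gamma r}(x)}),\qquad A_r:=D^2v^1(x).
\]
The kernel bounds give $|\nabla v^0|\le Cr$, $|\nabla v^1|\le C$ and $|A_r|\le C(1+|\log r|)$. They also give $|D^3v^1|\le C/r$ within distance $\Gamma r/2$ of $x$. Thus, for $z\in\overline\Omega$ with $|z-x|\le r$,
\begin{equation}\label{eq:far}
|D^2v^1(z)-A_r|\le C,\qquad|\nabla v^1(z)-\nabla v^1(x)-A_r(z-x)|\le Cr .
\end{equation}

\emph{Consider first $d=2$.} Take $g=\Delta u$, $r=2|x-y|$ and $e=b(x)$. We may assume that $r$ is small and $\sigma(x)\le\frac12$. For $z$ as above, $b(z)=e+A_r(z-x)+O(r)$ and $e\cdot b(z)\le|e|\le|e|^2+\sigma(x)$. Hence
\begin{equation}\label{eq:oneside}
A_re\cdot(z-x)\le Cr+\sigma(x).
\end{equation}
The matrix $A_r$ is symmetric and trace free, so it is a multiple of an isometry. It therefore suffices to find a unit vector $\tau$ with $r|A_r\tau|\le C(r+\sigma(x))$.

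If $B_{r/2}(x)\subset\Omega$, then \eqref{eq:oneside} shows that $\tau=e/|e|$ will do. Otherwise, let $\tau$ be a unit tangent at the boundary point $\bar x$ nearest to $x$. The points $x\pm\frac r2\tau$ lie within $Cr^2$ of $\overline\Omega$, so \eqref{eq:oneside} gives $r|A_r\tau\cdot e|\le C(r+\sigma(x))$. Differentiating $v^1=0$ twice along the boundary and using \eqref{eq:far} gives $|A_r\tau\cdot\tau|\le C$. Finally, $e$ is close to $b(\bar x)$, which is orthogonal to $\tau$. So $e$ and $\tau$ are uniformly independent, and the bound follows.

\emph{Now let $d\ge3$.} We prove that $\|H\|_\infty\le C$, starting with the set $\mathcal N:=\{\xi\ne0\}$. Call a point of $\Omega$ good if $b$ is differentiable there with symmetric derivative $H$, and $\tr H=\xi-f$ satisfies the bound of Lemma \ref{lem:lap}. Almost every point is good.

Collapse $\partial\Omega$ to a point $*$, and use the metric $\hat\rho(x,y)=\min\{|x-y|,\rho(x)+\rho(y)\}$. Then $K$ is the set of $1$-Lipschitz functions that vanish at $*$, and $u$ maximizes $\int\xi v$ over $K$. By Kantorovich--Rubinstein duality \cite[Chapter 1]{Vi}, there is a transport plan between $\xi^+dx+\|\xi^-\|_1\delta_*$ and $\xi^-dx+\|\xi^+\|_1\delta_*$ concentrated on the pairs with $u(x)-u(y)=\hat\rho(x,y)$. Hence almost every $y$ with $\xi(y)<0$ is good and falls into one of two cases.

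In the first case $u(y)=-\rho(y)$. Since $u\ge-\rho$, the matrix $H(y)$ is bounded below. Its trace is bounded, so $|H(y)|\le C$.

In the second case there is a good point $x$ with $\xi(x)>0$ and $u(x)-u(y)=|x-y|=:\ell>0$. Then $b(x)=b(y)=e:=(x-y)/\ell$. Also $H(x)e=H(y)e=0$, because $|b|$ is maximal at both points. For $p,q\perp e$, expanding $u(x+tp)-u(y+tq)\le(\ell^2+t^2|p-q|^2)^{1/2}$ at $t=0$ gives
\[
H(x)p\cdot p-H(y)q\cdot q\le|p-q|^2/\ell .
\]
Let $(h_i,e_i)$ be orthonormal eigenpairs of $H(y)$ on $e^\perp$. Take $p=e_i$ and $q=ce_i$, and minimize over $c\in\R$. We find $1+\ell h_i>0$ and $H(x)e_i\cdot e_i\le h_i/(1+\ell h_i)$. Summing over $i$,
\[
\sum_i\frac{\ell h_i^2}{1+\ell h_i}\le\tr H(y)-\tr H(x)\le f(x)-f(y)\le C\ell .
\]
Thus $h_i^2\le C(1+\ell|h_i|)$, and again $|H(y)|\le C$. Replacing $f$ by $-f$, we conclude that $|H|\le C$ a.e. in $\mathcal N$.

Now take $g=\xi$ and $v=\Delta^{-1}\xi=u+\Delta^{-1}f$. By Schauder estimates, $|D^2v-H|\le C$. Fix $x\in\Omega$, and let $r_k=\Gamma^{-k}\diam\Omega$ and $\mu_k=r_k^{-d}|\mathcal N\cap B_{\Gamma r_k}(x)|\le C$. Then
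\[
A_{r_0}=0,\qquad|A_{r_{k+1}}-A_{r_k}|\le C\mu_k .
\]
For $r=r_k$, the $H^2$ estimate gives $\|D^2v^0\|_2^2\le C\mu_kr_k^d$, while \eqref{eq:far} gives $|D^2v^0|\ge|A_{r_k}|-C$ a.e. in $\mathcal N\cap B_{r_k}(x)$. Hence there is $\Lambda$ such that $\mu_{k+1}\le\mu_k/2$ whenever $|A_{r_k}|\ge\Lambda$. Summing a geometric series over each run of such indices, we get $|A_{r_k}|\le C$ for all $k$. So the means of $|D^2v|^2$ over $\Omega\cap B_{r_k}(x)$ are bounded, and Lebesgue's theorem completes the proof.
\end{proof}

We define a vector field $\beta$ on $\R^d$ by
\[
\beta_i(x):=\min_{y\in\overline\Omega}\{b_i(y)+L\sigma(y)+L|x-y|\}.
\]
Each component is $L$-Lipschitz, and Lemma \ref{lem:lip} gives
\begin{equation}\label{eq:beta}
|\beta-b|\le C\sigma\quad\text{in }\overline\Omega .
\end{equation}
In particular $\beta=b$ on $E$, and $H=D\beta$ is bounded a.e. in $E$.

A piece of trajectory of $\beta$ that lies in $E$ has unit speed, and $u$ increases along it at unit rate. Since $u$ is $1$-Lipschitz, such a piece is a straight segment. Let $x_0\in E$ and $e=b(x_0)$. Follow the trajectory from $x_0$ in a direction in which $|u|$ increases. If $x_0\in\partial\Omega$, then $e$ is normal to $\partial\Omega$, and we take the direction that enters $\Omega$. The trajectory cannot reach the boundary while it stays in $E$. It therefore reaches $\Omega\setminus E$ without leaving $\Omega$, in time at most $\diam\Omega+1$, and we may stop it so that $\beta\cdot e>\frac12$ along the way.

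Let $Q\subset e^\perp$ be a small cube centered at $0$. Let $\Psi(s,x')$ be the point on the trajectory through $x_0+x'$ with $e\cdot(\Psi-x_0)=s$. For a suitable interval $I\ni0$, we obtain a \emph{flow box} $\Psi:R=I\times Q\to\R^d$ with the following properties.
\begin{itemize}
\item[(B1)] $\Psi$ is bi-Lipschitz onto a neighborhood of $x_0$. On its image $\beta\cdot e\ge\frac12$, and $\partial_s\Psi=(\beta/(\beta\cdot e))\circ\Psi$.
\item[(B2)] There is an interval $I'\subset I$ adjacent to one endpoint of $I$, with $0\notin\overline{I'}$, such that the closure of $\Psi(I'\times Q)$ lies in $\Omega\setminus E$.
\item[(B3)] For each $x'$, the set $\{s:\Psi(s,x')\in\Omega\}$ is an interval containing $I'$.
\end{itemize}
For $x_0\in\partial\Omega$, property (B3) follows from transversality.

These boxes give a short proof of the existence of a bounded multiplier. For constant $f$ this goes back to Brezis \cite{Br}, and for transport densities see \cite{DEP}.

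\begin{lemma}\label{lem:mult}
There is a unique $\lambda\in L^\infty(\Omega)$ such that
\begin{equation}\label{eq:mult}
\lambda\ge0,\qquad\lambda\sigma=0,\qquad-\dv((1+\lambda)b)=f .
\end{equation}
It satisfies $\|\lambda\|_\infty\le C$. Along almost every trajectory of $\beta$ in $\Omega$ we have $\dot\lambda=-\xi-\kappa\lambda$.
\end{lemma}

\begin{proof}
The function $u$ maximizes $\int\xi v$ among those $v\in C^1(\overline\Omega)$ that vanish on $\partial\Omega$ and satisfy $|\nabla v|^2\le1$. Since $v=0$ is a Slater point, there is a finite measure $\mu\ge0$ on $E$ with $\int\beta\cdot\nabla v\,d\mu=\int\xi v\,dx$ for all $v\in C_c^\infty(\Omega)$.

By mollification, this identity extends to Lipschitz $v$ with compact support in $\Omega$ for which $\beta\cdot\nabla v$ is continuous. This includes functions that are smooth in the coordinates of a flow box. Hence the pullback of $(\beta\cdot e)\mu$ under $\Psi$ has $s$-derivative $-(\xi\circ\Psi)|\det D\Psi|$ in $\Psi^{-1}(\Omega)$, and it vanishes on $I'\times Q$. By (B3) it is a bounded function, determined by integration in $s$. Covering $E$ by finitely many boxes gives existence and uniqueness.

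The differential equation is \eqref{eq:traj}, since $\dv\beta=\kappa$ a.e. in $E$. The uniform bound follows from Gronwall's lemma, applied along the trajectory from a point of $E$ to $\Omega\setminus E$.
\end{proof}

In particular, $\xi=0$ a.e. in $\{\lambda=0\}$. The multiplier satisfies a second conservation law, which expresses the Riccati equation for the Hessian along the segments in $E$.

\begin{lemma}\label{lem:ric}
For all $i,k$ we have, in $\mathcal D'(\Omega)$,
\begin{equation}\label{eq:ric}
\dv(\lambda H_{ik}\,b)=-\xi H_{ik}-\lambda(H^2)_{ik}.
\end{equation}
Moreover, in a neighborhood of $\partial\Omega$ that depends only on $\Omega$ and $M$,
\begin{equation}\label{eq:bdry}
|\lambda H-\lambda(b\cdot\nabla\rho)D^2\rho|\le C\rho\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma_t$ be the flow of $\beta$, and let $E_t$ be the set of points whose trajectory stays in $E$ during $[0,t]$. On $E_t$ we have $\gamma_t(x)=x+t\beta(x)$ and $\beta(\gamma_t(x))=\beta(x)$. Differentiating these identities gives
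\[
H(\gamma_t(x))(\mathrm{Id}+tH(x))=H(x)\quad\text{for a.e. }x\in E_t .
\]
By Fubini's theorem, on almost every trajectory and on each time interval spent in $E$, the matrix $H$ has a bounded Lipschitz representative with $\dot H=-H^2$. This applies to each component of the open set of times at which $\lambda>0$. At the ends of these components that lie in $\Omega$, the product $\lambda H$ tends to zero. Hence $\lambda H$ is Lipschitz along the trajectory, and
\[
\tfrac{d}{dt}(\lambda H)+\kappa\lambda H=-\xi H-\lambda H^2 .
\]
This proves \eqref{eq:ric}.

Let $x$ be close to $\partial\Omega$ with $\lambda(x)>0$. Since $b$ is uniformly H\"older continuous and is normal on $\partial\Omega$, the unit vector $b(x)$ is almost normal. So the trajectory through $x$ reaches $\partial\Omega$, in one direction, within time $C\rho(x)$. If $\lambda$ vanishes on the way, then $\lambda(x)\le C\rho(x)$ and \eqref{eq:bdry} holds. Otherwise this piece lies in $E$, and so $|u(x)|=\rho(x)$. Almost everywhere in $\{u=\pm\rho\}$ we have $b=\pm\nabla\rho$ and $H=\pm D^2\rho$, and the left side of \eqref{eq:bdry} vanishes there.
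\end{proof}

We now show that \eqref{eq:ric} excludes oscillations. The idea of propagating a defect by a transport equation comes from the theory of compressible flow \cite{DL,Li}.

\begin{theorem}\label{thm:stab}
Let $f_n,f\in W_M$ and $f_n\to f$ in $L^2(\Omega)$. Then $u_n\to u$ in $W^{2,q}(\Omega)$ and $\lambda_n\to\lambda$ in $L^q(\Omega)$ for all $q<\infty$.
\end{theorem}

\begin{proof}
We know that $u_n\to u$ in $C^1(\overline\Omega)$ and weakly in every $W^{2,q}(\Omega)$. Uniqueness in Lemma \ref{lem:mult} gives $\lambda_n\wto\lambda$ weakly-$*$ in $L^\infty(\Omega)$. Let $\Xi_n=H_n-H$. Along a subsequence, weakly in every $L^q(\Omega)$ with $q<\infty$,
\[
\lambda_n\Xi_n\wto Y,\qquad\Xi_n^2\wto Z_0,\qquad\lambda_n\Xi_n^2\wto Z_1 .
\]
The matrices $Z_0$ and $Z_1$ are positive semidefinite. Since $Y=\lim\lambda_nH_n-\lambda H$, the symmetric matrix $Y$ is bounded and vanishes outside $E$. By \eqref{eq:bdry}, it also satisfies $|Y|\le C\rho$.

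For $\psi=u_n-u$ we have, summing over $l$,
\[
\Delta\psi\,\partial_{ik}\psi-\partial_{il}\psi\,\partial_{lk}\psi=\partial_l(\partial_l\psi\,\partial_{ik}\psi)-\partial_i(\partial_l\psi\,\partial_{lk}\psi).
\]
The right side tends to zero in $\mathcal D'(\Omega)$, and so $(\tr\Xi_n)\Xi_n\wto Z_0$. It follows that
\[
\xi_nH_n\wto\xi H+Z_0,\qquad\lambda_nH_n^2\wto\lambda H^2+HY+YH+Z_1 .
\]
Pass to the limit in \eqref{eq:ric} for $f_n$, and subtract \eqref{eq:ric} for $f$. By \eqref{eq:traj}, along almost every trajectory of $\beta$,
\begin{equation}\label{eq:defect}
\dot Y+AY+YA=-(Z_0+Z_1),\qquad A:=\chi_E\big(H+\tfrac\kappa2\mathrm{Id}\big).
\end{equation}
The matrix $A$ is bounded and symmetric.

Suppose that $Y\ne0$ on a maximal open time interval. The corresponding piece of trajectory lies in $E$, so the interval is bounded. At both ends $Y$ tends to zero, either by continuity or because the trajectory reaches $\partial\Omega$. Let $P$ be a fundamental matrix of $\dot P=AP$. Then
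\[
\tfrac d{dt}(P^TYP)=-P^T(Z_0+Z_1)P\le0 .
\]
A nonincreasing family of symmetric matrices that vanishes at both ends is zero, which is a contradiction. Thus $Y=0$, and \eqref{eq:defect} gives $Z_0=0$. Taking the trace, $H_n\to H$ in $L^2(\Omega)$, and hence in every $L^q(\Omega)$.

Lemma \ref{lem:mult} also implies $\dv(\lambda_n^2b_n)=-2\lambda_n\xi_n-\lambda_n^2\kappa_n$, where $\xi_n$ and $\kappa_n$ now converge strongly. So any weak-$*$ limit $\Theta$ of $\lambda_n^2-\lambda^2$ satisfies $\dv(\Theta\beta)=-\kappa\Theta$ and vanishes outside $E$. Every trajectory through $E$ reaches $\Omega\setminus E$, so $\Theta=0$ by Gronwall's lemma. Hence $\lambda_n\to\lambda$ in $L^2(\Omega)$, and the proof is complete.
\end{proof}

In the situation of Theorem \ref{thm:stab}, $\beta_n\to\beta$ and $\sigma_n\to\sigma$ uniformly. Given a flow box $\Psi$ for $f$, we define $\Psi_n$ on the same $R$ with $\beta_n$ in place of $\beta$. For large $n$ it satisfies (B1)--(B3) for $f_n$ with uniform constants, and $\Psi_n\to\Psi$ uniformly.

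\begin{lemma}\label{lem:box}
If $v_n\to w$ in $X$, then $v_n\circ\Psi_n\to w\circ\Psi$ in $H^1(R)$.
\end{lemma}

\begin{proof}
We first show that $D\beta_n\to D\beta$ locally in measure. Fix a component $i$, and let $g_n=b_{n,i}+L\sigma_n$ and $g=b_i+L\sigma$. By Theorem \ref{thm:stab}, $g_n\to g$ in $W^{1,q}(\Omega)$, where we fix $q>d$. On the set $\{|\nabla\beta_i|=L\}$, the claim follows from weak convergence and the bound $|\nabla\beta_{n,i}|\le L$.

At almost every other point $x$ we have $|\nabla\beta_i(x)|<L$, so the minimum that defines $\beta_i(x)$ is attained only at $y=x$. For almost every such $x$, therefore, $x\in\Omega$ and $g$ is differentiable at $x$ with $\nabla g(x)=\nabla\beta_i(x)$. Hence, for some $c(x)>0$,
\[
g(y)+L|x-y|-g(x)\ge c(x)|x-y|\quad\text{for all }y\in\overline\Omega .
\]
By Morrey's inequality, $\sup_y|(g_n-g)(y)-(g_n-g)(x)|/|x-y|$ is bounded by a constant times the $q$-th root of the maximal function of $|\nabla(g_n-g)|^q$ at $x$. Along a subsequence, this tends to zero for almost every $x$. Then $\beta_{n,i}(x)=g_n(x)$ for large $n$. Since $\nabla\beta_{n,i}=\nabla g_n$ a.e. in $\{\beta_{n,i}=g_n\}$, the claim follows.

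Let $F_n=\beta_n/(\beta_n\cdot e)$ and $F=\beta/(\beta\cdot e)$. The maps $\Psi_n$ are uniformly bi-Lipschitz and converge uniformly, so $DF_n\circ\Psi_n\to DF\circ\Psi$ in $L^1(R)$. We have $\partial_s\nabla'\Psi_n=(DF_n\circ\Psi_n)\nabla'\Psi_n$, with data at $s=0$ independent of $n$. Gronwall's lemma gives $D\Psi_n\to D\Psi$ in measure, and the lemma follows from the chain rule.
\end{proof}

We can now transfer Theorem \ref{thm:int} to the pile.

\begin{lemma}\label{lem:glue}
Let $f_n\to f$ as in Theorem \ref{thm:stab}. There is an open set $V\supset E$ such that the following hold for large $n$, with constants independent of $n$.
\begin{itemize}
\item[(i)] If $v_n\to w$ and $z_n\to w$ in $X$, then there are $m_n\to w$ in $X$ with
\[
-(\beta_n\cdot\nabla z_n)^-\le\beta_n\cdot\nabla m_n\le(\beta_n\cdot\nabla v_n)^+\quad\text{a.e. in }V .
\]
\item[(ii)] For each $N\ge2$, every $y\in X$ can be written as $y=p-q+r$ with $p,q,r\in X$ and
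\begin{gather*}
\|p\|_X+\|q\|_X\le C_N\|y\|_X,\qquad\|r\|_X+N\|r\|_2\le C\|y\|_X,\\
0\le\beta_n\cdot\nabla p\le(\beta_n\cdot\nabla y)^+,\qquad0\le\beta_n\cdot\nabla q\le(\beta_n\cdot\nabla y)^-\quad\text{a.e. in }V .
\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
Cover $E$ by finitely many open sets $\Psi^k((I^k\setminus\overline{I'^k})\times Q^k)$, where the $\Psi^k$ are flow boxes. Choose smooth functions $\phi^k\ge0$, compactly supported in these sets, with $\sum_k\phi^k=1$ on an open set $V\supset E$. By (B2) we may take $V$ at positive distance from every $\Psi^k(I'^k\times Q^k)$. These properties persist for $\Psi_n^k$ when $n$ is large.

We drop the index $k$ for a moment. Let $s_0$ be the endpoint of $I$ opposite to $I'$. Let $\zeta$ be a smooth function of $s$ that equals $1$ outside $I'$ and vanishes near the other endpoint. With $\tilde\phi=\phi\circ\Psi_n$, define $T_nm$ for $m\in H^1(R)$ by
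\[
(T_nm)\circ\Psi_n:=\zeta\int_{s_0}^s\tilde\phi\,\partial_sm=\zeta\Big(\tilde\phi\,m-\int_{s_0}^sm\,\partial_s\tilde\phi\Big),
\]
and extend it by zero outside the box. By (B1), both $\tilde\phi$ and $\partial_s\tilde\phi$ are uniformly Lipschitz. Hence $T_n$ is uniformly bounded from $H^1(R)$ to $H^1(\R^d)$, and also for the $L^2$ norms. Moreover,
\begin{equation}\label{eq:T}
\beta_n\cdot\nabla T_nm=\phi\,\beta_n\cdot\nabla(m\circ\Psi_n^{-1})\quad\text{a.e. in }V .
\end{equation}
If $\partial_sm=0$ a.e. outside $\Psi_n^{-1}(\Omega)$, then $T_nm$ vanishes outside $\Omega$ by (B3), so $T_nm\in X$. By Theorem \ref{thm:int}(i), this condition holds each time $T_n$ is applied below.

For (i), let $v_n^k=v_n\circ\Psi_n^k$ and $z_n^k=z_n\circ\Psi_n^k$. By Lemma \ref{lem:box} and Theorem \ref{thm:int}(iii), if $N_n\to\infty$ slowly enough then $\Pi_{N_n}(v_n^k,z_n^k)-v_n^k\to0$ in $H^1(R^k)$. Set
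\[
m_n:=v_n+\sum_kT_n^k\big(\Pi_{N_n}(v_n^k,z_n^k)-v_n^k\big).
\]
Then $m_n\to w$. By \eqref{eq:T}, on $V$ the function $\beta_n\cdot\nabla m_n$ is a convex combination of the derivatives along $\beta_n$ of the local interpolants. Each of these satisfies the required bounds.

For (ii), let $y^k=y\circ\Psi_n^k$ and set
\[
r:=\sum_kT_n^k\big(y^k-\Pi_N(y^k,y^k)\big),\qquad q:=\sum_kT_n^kU_N(-y^k),\qquad p:=y+q-r .
\]
On $V$ we have $\beta_n\cdot\nabla p=\sum_k\phi^k\beta_n\cdot\nabla\big((U_Ny^k)\circ(\Psi_n^k)^{-1}\big)$. All assertions now follow from Theorem \ref{thm:int}(i) and (ii).
\end{proof}

We record some identities for two sources $f,f'\in W_M$. Subtracting their equations \eqref{eq:mult} gives, for $m\in X$,
\begin{equation}\label{eq:diff}
\langle f'-f,m\rangle=\int_\Omega(1+\lambda')\nabla(u'-u)\cdot\nabla m+\int_\Omega(\lambda'-\lambda)\,b\cdot\nabla m .
\end{equation}
Testing with $u'-u$, we also get
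\begin{equation}\label{eq:energy}
\|u'-u\|_X^2+\int_\Omega(\lambda+\lambda')(1-b\cdot b')=\langle f'-f,u'-u\rangle\le\|f'-f\|_{X'}^2 ,
\end{equation}
where $2(1-b\cdot b')=|b-b'|^2+\sigma+\sigma'$. Since $\sigma=\sigma-\sigma'$ in $\{\lambda'>0\}$, this implies
\begin{equation}\label{eq:small}
\|\lambda'\sigma\|_2\le C\|\sigma-\sigma'\|_\infty^{1/2}\,\|f'-f\|_{X'} .
\end{equation}
Let $T_K(u)$ be the closure in $X$ of the cone generated by $K-u$, and let $a(y,z):=\int_\Omega(1+\lambda)\nabla y\cdot\nabla z$.

\begin{lemma}\label{lem:dir}
The map $S:X'\to X$ is Hadamard directionally differentiable at every $f\in W$. Its derivative in the direction $h$ is the minimizer of $\frac12a(w,w)-\langle h,w\rangle$ over the cone $\mathcal K:=T_K(u)\cap X_f$.
\end{lemma}

\begin{proof}
Both $S$ and the minimizer depend on their data in a Lipschitz way, so it suffices to consider fixed $h\in W$. Let $f_n=f+t_nh$ with $t_n\downarrow0$, and let $w_n=(u_n-u)/t_n$. Along a subsequence, $w_n\wto w\in T_K(u)$. By \eqref{eq:energy},
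\[
\int_\Omega\lambda|b\cdot\nabla w_n|=t_n^{-1}\int_\Omega\lambda(1-b\cdot b_n)\le Ct_n ,
\]
and so $w\in\mathcal K$.

Let $m\in X_f$ satisfy $b\cdot\nabla m\le g\sigma$ for some nonnegative $g\in L^2(\Omega)$. By \eqref{eq:diff},
\[
\langle h,m\rangle\le\int_\Omega(1+\lambda_n)\nabla w_n\cdot\nabla m+t_n^{-1}\|\lambda_n\sigma\|_2\|g\|_2 .
\]
Using \eqref{eq:small} and Theorem \ref{thm:stab}, we obtain
\begin{equation}\label{eq:lin}
\langle h,m\rangle\le a(w,m).
\end{equation}

We claim that every $y\in\mathcal K$ is a limit of such functions $m$. Choose $v_k\to y$ with $u+s_kv_k\in K$ and $s_k>0$. Then $b\cdot\nabla v_k\le\sigma/(2s_k)$. Apply Lemma \ref{lem:glue}(i) with the constant sequence of sources $f$ and with $z_k=y$, to obtain $m_k\to y$. In $\{\lambda>0\}$ both bounds on $\beta\cdot\nabla m_k$ vanish, so $m_k\in X_f$. By \eqref{eq:beta},
\[
b\cdot\nabla m_k\le\big((2s_k)^{-1}+C|\nabla v_k|+C|\nabla m_k|\big)\sigma\quad\text{in }V\cap\Omega,
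\]
and $\sigma$ is bounded away from zero in $\Omega\setminus V$. This proves the claim. So \eqref{eq:lin} holds for all $m\in\mathcal K$, and in particular for $m=w$.

Let $\theta_n=1+\frac12(\lambda+\lambda_n)$. By \eqref{eq:energy}, $\int_\Omega\theta_n|\nabla w_n|^2\le\langle h,w_n\rangle$. Expanding the square gives
\[
\limsup_n\int_\Omega\theta_n|\nabla(w_n-w)|^2\le\langle h,w\rangle-a(w,w)\le0 .
\]
Thus $w_n\to w$ in $X$ and $a(w,w)=\langle h,w\rangle$. Together with \eqref{eq:lin}, this identifies $w$ as the unique minimizer.
\end{proof}

All the ingredients of the main result are now available.

\begin{theorem}\label{thm:main}
Let $M>0$ and $f\in W_M$, and let $G$ be defined by \eqref{eq:G}. Then
\[
\frac{\|S(\tilde f)-S(f)-G(\tilde f)(\tilde f-f)\|_X}{\|\tilde f-f\|_2}\to0\qquad\text{as }\|\tilde f-f\|_2\to0,\quad\tilde f\in W_M\setminus\{f\}.
\]
In particular, $S:W\to H_0^1(\Omega)$ is Newton differentiable with Newton derivative $G$.
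\end{theorem}

\begin{proof}
Let $f_n=f+t_nh_n\in W_M$ with $\|h_n\|_2=1$ and $t_n\downarrow0$. It suffices to prove the assertion along a subsequence, so we may assume that $h_n\to h$ in $X'$. We introduce the auxiliary sources $f_n':=f+2t_nh_n\in W_{3M}$. By Lemma \ref{lem:dir}, with $w$ the directional derivative in the direction $h$,
\[
w_n:=\frac{u_n-u}{t_n}\to w,\qquad w_n':=\frac{u_n'-u_n}{t_n}\to w\qquad\text{in }X .
\]
We have to show that $G(f_n)h_n\to w$. Let $V$ be as in Lemma \ref{lem:glue}. For large $n$, the sets $E_n$ and $E_n'$ lie in $V$.

\emph{First, we approximate $w$ from $X_{f_n}$.} On $E_n$ we have $\beta_n=b_n$ and
\[
b_n\cdot\nabla w_n'=\frac{b_n\cdot b_n'-1}{t_n}\le0\le\frac{1-b_n\cdot b}{t_n}=b_n\cdot\nabla w_n .
\]
Lemma \ref{lem:glue}(i), with $v_n=w_n'$ and $z_n=w_n$, gives $m_n\to w$ with $b_n\cdot\nabla m_n=0$ a.e. in $E_n$. In particular, $m_n\in X_{f_n}$.

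\emph{Next, we consider the residual $\eta:=h-a(w,\cdot)\in X'$.} We claim that
\begin{equation}\label{eq:res}
\langle\eta,y_n\rangle\to0\quad\text{for every bounded sequence }y_n\in X_{f_n}.
\end{equation}
Suppose first that $p_n\in X_{f_n}$ is bounded and $\beta_n\cdot\nabla p_n\ge0$ in $V$. By \eqref{eq:beta}, $b_n\cdot\nabla p_n\ge-C\sigma_n|\nabla p_n|$ in $V\cap\Omega$. Apply \eqref{eq:diff} to the pairs $(f_n,f)$ and $(f_n,f_n')$. Since $\lambda_nb_n\cdot\nabla p_n=0$, we obtain
\begin{align*}
\langle h_n,p_n\rangle-\int_\Omega(1+\lambda)\nabla w_n\cdot\nabla p_n&=-\frac1{t_n}\int_\Omega\lambda\,b_n\cdot\nabla p_n\le\frac C{t_n}\|\lambda\sigma_n\|_2,\\
\langle h_n,p_n\rangle-\int_\Omega(1+\lambda_n')\nabla w_n'\cdot\nabla p_n&=\frac1{t_n}\int_\Omega\lambda_n'\,b_n\cdot\nabla p_n\ge-\frac C{t_n}\|\lambda_n'\sigma_n\|_2 .
\end{align*}
Both bounds on the right tend to zero by \eqref{eq:small}. By Theorem \ref{thm:stab}, both left-hand sides equal $\langle\eta,p_n\rangle+o(1)$. Hence $\langle\eta,p_n\rangle\to0$.

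For general $y_n$, fix $N$ and write $y_n=p_n-q_n+r_n$ as in Lemma \ref{lem:glue}(ii). The sequences $p_n$ and $q_n$ are of the kind just considered. Therefore
\[
\limsup_n|\langle\eta,y_n\rangle|\le\sup\{|\langle\eta,r\rangle|:\|r\|_X+N\|r\|_2\le C\}.
\]
Since $L^2(\Omega)$ is dense in $X'$, the right side tends to zero as $N\to\infty$. This proves \eqref{eq:res}.

\emph{Finally, let $y_n:=G(f_n)h_n-m_n$.} This is a bounded sequence with $y_n\in X_{f_n}$. By \eqref{eq:G}, Theorem \ref{thm:stab} and \eqref{eq:res},
\[
\|y_n\|_X^2\le\int_\Omega(1+\lambda_n)|\nabla y_n|^2=\langle h_n,y_n\rangle-\int_\Omega(1+\lambda_n)\nabla m_n\cdot\nabla y_n=\langle\eta,y_n\rangle+o(1)\to0 .
\]
Thus $G(f_n)h_n\to w$, which completes the proof.
\end{proof}

The functions $m_n$ satisfy the linearized constraint on all of $E_n$. So the theorem remains true if, in the definition of $X_f$, the set $\{\lambda>0\}$ is replaced by any measurable set between $\{\lambda>0\}$ and $\{|\nabla u|=1\}$. Biactive points may thus be classified arbitrarily.

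The first corollary is the analogue for \eqref{eq:VI} of the result on the reduced functional in \cite{AR}. It also shows that $G$ is the classical derivative at most points of every line.

\begin{corollary}
\emph{(i)} The functional $j$ in \eqref{eq:j} is Newton differentiable on $W$, with remainder $o(\|h\|_2)$ on bounded subsets of $W$. A Newton derivative is represented in $L^2(\Omega)$ by
\[
G(f)(S(f)-u^d)+2\alpha f .
\]
\emph{(ii)} For $f,h\in W$, the curve $t\mapsto S(f+th)\in X$ is differentiable with derivative $G(f+th)h$ for all but countably many $t$.
\end{corollary}

\begin{proof}
For (i), expand the squares at $f+h$, and use Theorem \ref{thm:main} and the symmetry of $G(f+h)$. For (ii), Theorem \ref{thm:main} and Lemma \ref{lem:dir} show that $t\mapsto G(f+th)h$ has one-sided limits everywhere, and that these equal the one-sided derivatives of the curve. A function with one-sided limits everywhere has at most countably many discontinuities.
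\end{proof}

\section{Solution algorithms}\label{sec:alg}

Theorem \ref{thm:main} allows Newton's method to be applied to equations that contain the exact map $S$, as was done for obstacle problems in \cite{CW1}. Let $g\in W$, and let $\Phi\in\mathcal L(L^2(\Omega))$ be monotone. Assume that either $\Phi\in\mathcal L(L^2(\Omega),W)$, or $d=2$ and $\Phi\in\mathcal L(L^\infty(\Omega))$. We consider the equation
\begin{equation}\label{eq:F}
F(f):=f+\Phi S(f)-g=0 .
\end{equation}
It describes a pile whose source reacts to its height through the feedback $\Phi$. For $d=2$ and $\Phi=\tau^{-1}\mathrm{Id}$, it is an implicit Euler step of the growth model. For $\Phi=\mathcal O^*\mathcal O$ and $g=\mathcal O^*c$, with a smoothing observation operator $\mathcal O$, it is the optimality condition for minimizing $\|\mathcal Ou-c\|^2+\|\nabla u\|_2^2$ over $u\in K$.

Equation \eqref{eq:F} is equivalent to a variational inequality over $K$ for the strongly monotone operator $-\Delta+\Phi$. It therefore has a unique solution $f^*$, and $f^*\in W$. The semismooth Newton iteration is
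\begin{equation}\label{eq:newton}
(\mathrm{Id}+\Phi G(f^k))(f^{k+1}-f^k)=-F(f^k).
\end{equation}
Each step requires one solution of \eqref{eq:VI}, with its multiplier, and one linear problem.

\begin{corollary}
For each $M_0>0$ there is $\delta>0$ with the following property. If $f^0\in W_{M_0}$ and $\|f^0-f^*\|_2\le\delta$, then \eqref{eq:newton} is well defined and $f^k\to f^*$ q-superlinearly in $L^2(\Omega)$. Moreover, $\|S(f^k)-S(f^*)\|_X\le C\|f^k-f^*\|_2$.
\end{corollary}

\begin{proof}
Suppose that $(\mathrm{Id}+\Phi G(f))h=r$, and let $z=G(f)h$. Testing with $z$ gives $\|z\|_X^2\le\langle h,z\rangle\le\langle r,z\rangle$, and so $\|h\|_2\le C\|r\|_2$. Since $G(f)$ is compact on $L^2(\Omega)$, the operator $\mathrm{Id}+\Phi G(f)$ is invertible, with a bound independent of $f$.

If $d=2$, then $\|G(f)h\|_\infty\le C\|h\|_2$. Indeed, $X_f$ contains $(\pm z-c)^+$ for all $z\in X_f$ and $c\ge0$, so Stampacchia's truncation method applies; see \cite[Lemma 3.4]{CW1}.

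Now let $f^k\in W$ and $\|f^k-f^*\|_2\le1$. Then $\|f^{k+1}-f^k\|_2\le C$ and $|S(f^k)|\le\rho$, and
\[
f^{k+1}=g-\Phi\big(S(f^k)+G(f^k)(f^{k+1}-f^k)\big).
\]
Hence $f^{k+1}\in W_M$ for a fixed $M\ge\max(M_0,\|f^*\|_W)$. Finally,
\[
f^{k+1}-f^*=-(\mathrm{Id}+\Phi G(f^k))^{-1}\Phi\big(S(f^k)-S(f^*)-G(f^k)(f^k-f^*)\big),
\]
and the result follows by induction from Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion and future research}

The control-to-state map of the homogeneous sandpile model is Newton differentiable without any regularization, and its derivative requires only the linear problem \eqref{eq:G}. In the plane, which is the physical case, this covers all bounded sources, and the remainder is measured in the $L^2$ norm of the control.

Several questions are not settled here. We have not treated nonconstant $\varphi$, nor the quasi-variational model in which $\varphi$ depends on $u$. We do not know whether the bound in $W$ can be dropped in Theorem \ref{thm:main}, or whether bounded sources suffice when $d\ge3$. For the latter, Lemma \ref{lem:lip} is the only step that uses more. Finally, our results provide an adjoint-based generalized gradient for \eqref{eq:j}, but not a Newton method for its optimality system, which would require second-order information.

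\end{document}
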